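# One lag versus two: minimax limits for time-varying auto-regressive models of counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Karmakar (2020) obtained the usual nonparametric rates for time-varying Poisson auto-regressions whose coefficients keep a fixed distance from the boundary of the parameter space. We determine what is possible on the whole space of nonnegative Hölder coefficients whose lag coefficients sum to at most one. The order is fixed, the process starts from zero, and the loss is the time average of the squared Hellinger distances between the true and estimated conditional laws. Suppose that all coefficients have smoothness $\iota$. With one lag, the minimax rate is $T^{-\iota/(\iota+1)}$. With two or more lags, no uniformly consistent procedure exists for $\iota\le 1/2$, the rate is $1/\log T$ for $1/2<\iota\le1$, and it is $T^{-(\iota-1)/(\iota+1)}$ for $\iota>1$. For the time-varying INGARCH(1,1) model the rate is $T^{-\iota/(\iota+3)}$ for $\iota\le3/2$ and $T^{-(2\iota-1)/(2\iota+3)}$ beyond. The lower bounds apply to the posterior of every prior. They are attained, up to constants, by a test-based estimator that knows the smoothness.

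## 1 Introduction

Linear Poisson auto-regressions and their INGARCH extensions are standard models for dependent counts (Ferland et al., 2006; Fokianos et al., 2009). To follow the course of an epidemic, Roy and Karmakar (2020) let the coefficients be smooth functions of rescaled time, and called the resulting models TVBARC and TVBINGARCH. For first-order models with $\iota$-smooth coefficients they give the squared contraction rate $T^{-2\iota/(2\iota+1)}$, up to logarithms. They indicate that the result extends to any fixed number of lags under additional assumptions. Their theorems use two margins: every coefficient is bounded away from zero, and the sum of the lag coefficients is bounded away from one.

Neither margin is a natural restriction for an epidemic. The intercept vanishes when no cases are imported, some lags are inactive, and the reproduction number may be close to one. We therefore ask how much of the theory survives uniformly over the parameter space.

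Other work on time-varying count models, such as Kristensen and Lee (2019) and Bardet et al. (2020), treats the locally stationary regime. So do the minimax bounds of Moulines et al. (2005) for real-valued auto-regressions. At the unit root, count models have been studied mainly with constant coefficients. Wei and Winnicki (1990) consider critical branching with immigration. Barczy et al. (2010, 2012) analyze unstable INAR(2) models, including the periodic case in which only the second lag is active. Lu and Ispány (2026) estimate the intercept of a unit-root INAR(2) model at rate $\sqrt{\log T}$. For nearly unstable Hawkes processes, Herrera-Marín (2026) relates information about the exogenous rate to the time spent near zero. We know of no minimax rates for the conditional laws in the time-varying models without the margins.

We find these rates, up to constants, for TVBARC($p$) with any fixed $p$ and for TVBINGARCH(1,1). The main finding is that the second lag changes the problem. For Lipschitz coefficients, the squared rate $T^{-2/3}$ available under the margins becomes $T^{-1/2}$ with one lag and $1/\log T$ with two. If the lag coefficients have smoothness at most $1/2$, the conditional laws of the two-lag model cannot be estimated uniformly consistently, even retrospectively. The one-lag model still has a polynomial rate there.

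Several ingredients are classical. The exponent $\iota/(\iota+1)$ for Hellinger estimation of a function that may vanish goes back to Birgé (1986). Our estimator adapts the robust tests of Birgé (2007) and Baraud (2011), and our loss is of the path-dependent kind used by Sart (2014). The new ingredients are the least favorable families and the approximation bounds that match them, in particular the inequality that produces the rate $1/\log T$.

Section 2 fixes the models and the loss, and Section 3 describes the estimator. Section 4 states the theorems and Section 5 discusses their scope. All proofs are in Section 6.

## 2 Modeling

We observe $X_1,\dots,X_T$. Given the past, $X_t$ is Poisson with mean $\lambda_t$, and $X_t=\lambda_t=0$ for $t\le0$. For a function $f$ on $[0,1]$ write $f_t=f(t/T)$. For $\iota>0$ and $k=\lceil\iota\rceil-1$, let $\|f\|_\iota$ be the largest of $\|f\|_\infty,\dots,\|f^{(k)}\|_\infty$ and the $(\iota-k)$-Hölder constant of $f^{(k)}$. We fix $L\ge2$.

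### 2.1 Time-varying auto-regressive model

The TVBARC($p$) model is
$$\lambda_t=\mu_t+\sum_{i=1}^p a_{i,t}X_{t-i}.$$
Its parameter $\kappa=(\mu,a_1,\dots,a_p)$ ranges over
$$\Theta_p=\Big\{\mu,a_i\ge0,\quad \sum_i a_i\le1,\quad \|\mu\|_{\iota_1}\le L,\quad \|a_i\|_{\iota_2}\le L\Big\}.$$
We put $\delta=1-\sum_i a_i$.

### 2.2 Time-varying INGARCH model

The TVBINGARCH(1,1) model is
$$\lambda_t=\mu_t+a_tX_{t-1}+b_t\lambda_{t-1}.$$
Here $\kappa=(\mu,a,b)$ ranges over
$$\Theta_{1,1}=\big\{\mu,a,b\ge0,\quad a+b\le1,\quad \|\mu\|_{\iota_1},\|a\|_{\iota_2},\|b\|_{\iota_3}\le L\big\},$$
and $\delta=1-a-b$.

### 2.3 Model properties

The squared Hellinger distance between Poisson laws with means $x$ and $y$ is $h^2(x,y)=2\{1-e^{-(\sqrt x-\sqrt y)^2/2}\}$. Thus
$$\tfrac12\min\{1,(\sqrt x-\sqrt y)^2\}\le h^2(x,y)\le(\sqrt x-\sqrt y)^2. \tag{2.1}$$
An estimator $\hat\lambda\in[0,\infty)^T$ is any function of the entire sample, possibly randomized. Its loss is
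$$d_T^2(\hat\lambda,\lambda)=\frac1T\sum_{t=1}^T h^2(\hat\lambda_t,\lambda_t).$$
Roy and Karmakar define their average Hellinger distance as $1/T$ times the squared Hellinger distance between the joint laws. That quantity never exceeds $2/T$, so we average over the conditional laws instead. Remark 1 shows that, for TVBARC with the margins, $d_T$ reproduces their exponents.

They also impose the strict inequalities $\mu>0$ and $\delta>0$. This does not affect our minimax statements. Since the sample space is countable and the loss is bounded, $\kappa\mapsto\mathbb E_\kappa d_T^2$ is continuous in the supremum norm for fixed $T$. Likewise $\kappa\mapsto\mathbb P_\kappa(d_T^2>x)$ is lower semicontinuous. The parameters satisfying the strict inequalities are dense, so they give the same suprema.

We will use the standard branching representation of TVBARC($p$). A Poisson($\mu_t$) number of immigrants arrives at time $t$. Each individual at time $s$ independently has a Poisson($a_{i,s+i}$) number of children at time $s+i$. Then $X_t$ is the number of individuals at time $t$.

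## 3 The estimator

Let $\mathcal N$ be a countable family of nonnegative *predictable* sequences, meaning that $f_t$ is a function of $X_1,\dots,X_{t-1}$ for each $f\in\mathcal N$. Give them weights $\Delta_f\ge0$ with $\sum_f e^{-\Delta_f}\le1$. With the convention $0/0=0$, define
$$S(f,g)=\sum_{t=1}^T\frac{f_t-g_t}{f_t+g_t}\Big(X_t-\frac{f_t+g_t}{2}\Big)+16(\Delta_g-\Delta_f).$$
Let $\hat\lambda\in\mathcal N$ minimize $g\mapsto\sup_f S(f,g)$ to within 1. Write $H(f,g)=\sum_t(\sqrt{f_t}-\sqrt{g_t})^2$, so that $Td_T^2\le H$.

**Lemma 1.** *For an absolute constant $C$,*
$$\mathbb E\,H(\hat\lambda,\lambda)\le C\,\mathbb E\inf_{f\in\mathcal N}\{H(f,\lambda)+\Delta_f+1\}.$$

No stationarity or mixing is needed. The infimum is inside the expectation, so the approximating sequence may be chosen after seeing the path. The families $\mathcal N$ are specified in Section 6.

## 4 Large-sample properties

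**Definition.** We call $\epsilon_T^2$ the *minimax rate* on $\Theta$ if there are $c,C>0$ such that, for all large $T$,
$$\inf_{\hat\lambda}\sup_{\kappa\in\Theta}\mathbb P_\kappa\{d_T^2(\hat\lambda,\lambda)>c\epsilon_T^2\}\ge c
\qquad\text{and}\qquad
\inf_{\hat\lambda}\sup_{\kappa\in\Theta}\mathbb E_\kappa d_T^2(\hat\lambda,\lambda)\le C\epsilon_T^2 .$$

A posterior draw is a randomized estimator. The first inequality therefore gives
$$\sup_{\kappa\in\Theta}\mathbb E_\kappa\,\Pi\big(d_T^2>c\epsilon_T^2\mid X_1,\dots,X_T\big)\ge c$$
for every prior $\Pi$, even one that depends on $T$ and on the smoothness.

### 4.1 TVBARC structure

**Theorem 1.** *Fix $p\ge1$ and $\iota_1,\iota_2>0$. The minimax rate on $\Theta_p$ is $\epsilon_T^2=T^{-\iota_1/(\iota_1+1)}+v_T$, where*
$$v_T=\begin{cases}
T^{-\iota_2/(\iota_2+1)}, & p=1,\\[2pt]
1, & p\ge2,\ \ \iota_2\le 1/2,\\[2pt]
1/\log T, & p\ge2,\ \ 1/2<\iota_2\le1,\\[2pt]
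T^{-(\iota_2-1)/(\iota_2+1)}, & p\ge2,\ \ \iota_2>1 .
\end{cases}$$

When $a_2$ is near one, the even and odd observations form two almost separate critical populations. One of them can be extinct while the other has size of order $T$. A first-lag coefficient smaller than $1/T$ then decides whether the extinct population is reseeded. If reseeding occurs much more often than once per $\log T$ steps, that population no longer stays near zero. This is the source of the logarithm. For $\iota_2\le1/2$ there is a second mechanism: the odd population sustains the even one at level $T$, while $a_2$ varies freely by $T^{-1/2}$ at even times.

These least favorable parameters depend on $T$. The next theorem shows that almost equally slow risk occurs, along a subsequence, at a single parameter of the closed space $\Theta_p$.

**Theorem 2.** *Let $p\ge2$ and let $\gamma_T>0$ tend to zero. For every sequence of estimators there is a $\kappa_0\in\Theta_p$, not depending on $T$, such that*
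$$\limsup_{T\to\infty}\frac{\mathbb E_{\kappa_0}d_T^2(\hat\lambda,\lambda)}{\gamma_Tv_T}=\infty .$$

### 4.2 TVBINGARCH structure

**Theorem 3.** *Fix $\iota_1,\iota_2,\iota_3>0$ and let $\beta=\min(\iota_2,\iota_3)$. The minimax rate on $\Theta_{1,1}$ is*
$$\epsilon_T^2=T^{-\iota_1/(\iota_1+2)}+\begin{cases}T^{-\beta/(\beta+3)}, & \beta\le3/2,\\[2pt] T^{-(2\beta-1)/(2\beta+3)}, & \beta>3/2.\end{cases}$$

When $b$ is near one, the recursion accumulates small errors in the coefficients. The change at $\beta=3/2$ occurs when the least favorable level of the counts reaches its largest possible order, $T$.

The table gives the squared rates when all coefficients have the same smoothness $\iota$.

| | $\iota=1/2$ | $\iota=1$ | $\iota=2$ |
|---|---|---|---|
| TVBARC with both margins (upper bound) | $T^{-1/2}$ | $T^{-2/3}$ | $T^{-4/5}$ |
| TVBARC(1) | $T^{-1/3}$ | $T^{-1/2}$ | $T^{-2/3}$ |
| TVBINGARCH(1,1) | $T^{-1/7}$ | $T^{-1/4}$ | $T^{-3/7}$ |
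| TVBARC($p$), $p\ge2$ | $1$ | $1/\log T$ | $T^{-1/3}$ |

## 5 Discussion

In the loss $d_T$, no prior can extend the exponents of Roy and Karmakar uniformly to either parameter space. Theorems 1 and 3 give the exact cost of removing the margins. For the auto-regression, the rate deteriorates between $p=1$ and $p=2$, and further lags do not change it. The lower bounds also hold for higher-order TVBINGARCH models that contain ours, although we do not claim that they are sharp there.

Our theorems concern $d_T$. We make no claim about the log-affinity of the joint laws, which Roy and Karmakar use as an intermediate step. Theorem 2 concerns expected loss, and does not by itself exclude a faster rate in probability at each fixed parameter. Our estimator uses the smoothness and is not designed for computation. Whether an adaptive posterior attains the same rates remains open.

## 6 Proof of Theorems

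Write $m_t=\mathbb EX_t$ and $e_t=X_t-\lambda_t$. Throughout, $T$ is large. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $T$ and are uniform over the parameters under consideration.

### 6.1 General proof strategy

#### 6.1.1 Tools for the upper bounds

*Proof of Lemma 1.* For a pair $f,g$ put $w_t=(f_t-g_t)/(f_t+g_t)\in[-1,1]$ and $D=\sum w_t^2(f_t+g_t)$. Then $D\ge H(f,g)$ and
$$S(f,g)=\tfrac12D+\sum w_te_t+\sum w_t(\lambda_t-f_t)+16(\Delta_g-\Delta_f).$$
Since $|\lambda-f|\le(\sqrt\lambda-\sqrt f)^2+2\sqrt f\,|\sqrt\lambda-\sqrt f|$, the second sum is at most $D/8+9H(f,\lambda)$ in absolute value. Also $V:=\sum w_t^2\lambda_t\le2D+2H(f,\lambda)$.

Successive conditioning and the Poisson generating function give $\mathbb E\exp(-\sum w_te_t/16-V/256)\le1$. By a union bound there is a variable $\Xi\ge0$, with $\mathbb P(\Xi>x)\le e^{-x}$, such that for all pairs
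$$-\sum w_te_t\le V/16+16(\Delta_f+\Delta_g+\Xi).$$
Hence $S(f,g)\ge H(f,g)/4-\Gamma_f$, where $\Gamma_f=10H(f,\lambda)+32\Delta_f+16\Xi$. As $S$ is antisymmetric, every $f$ satisfies
$$\tfrac14H(f,\hat\lambda)-\Gamma_f\le S(f,\hat\lambda)\le\sup_gS(g,f)+1\le\Gamma_f+1 .$$
The triangle inequality for $\sqrt H$ finishes the proof. ∎

We repeatedly use the inequalities
$$(\sqrt{x+y}-\sqrt{x'+y'})^2\le(\sqrt x-\sqrt{x'})^2+(\sqrt y-\sqrt{y'})^2, \tag{6.1}$$
$$(\sqrt x-\sqrt{x'})^2\le\frac{(x-x')^2}{\max(x,x')}\le|x-x'| . \tag{6.2}$$

For $0<\eta\le1$, a Hölder ball of smoothness $\iota$ has a supremum-norm $\eta/2$-net with at most $\exp(C\eta^{-1/\iota})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1). Replace each element $g$ by $(g-\eta/2)_+$. For every nonnegative $f$ in the ball, the resulting *lower $\eta$-net* contains a function $f^-$ with
$$0\le f-f^-\le\min(f,\eta).$$
For a finite family $\mathcal N$ we take $\Delta_f=\log|\mathcal N|$.

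**Lemma 2.** *In both models $m_t\le Lt$. On $\Theta_1$ and $\Theta_{1,1}$ we have $\sum_t\delta_tm_{t-1}\le LT$. On $\Theta_p$ we have $\mathbb E e^{X_t/(4T)}\le e^{L/2}$, and hence $\mathbb EX_t^2\lesssim T^2$.*

*Proof.* The first claim follows by induction. The second follows by summing $m_t=\mu_t+(1-\delta_t)m_{t-1}$.

For the third, let $z_0=1/(4T)$ and $z_{k+1}=e^{z_k}-1$. Using $e^z-1\le z+z^2$ on $[0,1]$, induction gives $z_k\le z_0+k/(4T^2)\le1/(2T)$ for $k\le T$. Put $\phi_t(z)=\max_{s\le t}\mathbb Ee^{zX_s}$. Conditioning and convexity give $\phi_t(z_k)\le e^{Lz_{k+1}}\phi_{t-1}(z_{k+1})$. Iterate this $T$ times. ∎

#### 6.1.2 Tools for the lower bounds

We need a version of Assouad's lemma for a path-dependent loss. Let $I_1,\dots,I_N$ be disjoint time intervals, called blocks, and let $\kappa_\omega$, $\omega\in\{0,1\}^N$, be parameters. Regard $\lambda_t$ as a function of the past observations. Suppose that it depends on $\omega$ only through $\omega_j$ when $t\in I_j$, and not at all outside the blocks. Call its two versions $\lambda_t^0$ and $\lambda_t^1$, and put
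$$H_j=\sum_{t\in I_j}\Big(\sqrt{\lambda_t^0}-\sqrt{\lambda_t^1}\Big)^2.$$
With the other bits fixed, let $P_j^0,P_j^1$ be the two laws of the observations up to the end of $I_j$.

**Lemma 3.** *Suppose that $(P_j^0\wedge P_j^1)(H_j\ge c_0)\ge c_0>0$ for every $j$ and all values of the other bits. Then every estimator satisfies*
$$\max_\omega\mathbb P_{\kappa_\omega}\big(Td_T^2>c_0^2N/16\big)\ge c_0^2/16 .$$

*Proof.* Let $Z_j^k=\min\{1,\sum_{I_j}h^2(\hat\lambda_t,\lambda_t^k)\}$. By the triangle inequality and (2.1), $Z_j^0+Z_j^1\ge\min(1,H_j)/4$ on every path. The transitions after $I_j$ do not involve $\omega_j$, so the hypothesis also holds for the laws of the full sample. Under the uniform prior on $\omega$ we get $\mathbb EZ_j^{\omega_j}\ge c_0^2/8$. The claim follows because $\sum_jZ_j^{\omega_j}\le\min(N,Td_T^2)$. ∎

If $\lambda_t^1\ge\lambda_t^0$ on $I_j$, the Poisson likelihood shows that every path $x$ satisfies
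$$P_j^1(x)\ge P_j^0(x)\exp\Big\{-\sum_{t\in I_j}(\lambda_t^1-\lambda_t^0)\Big\}. \tag{6.3}$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. To prove a lower bound of order $v\to0$, let $n$ be the smallest even integer with $n\ge1/v$. Place $N\asymp T/n$ consecutive blocks $I_j=(t_j,t_j+n]$, with $t_j$ even, inside $TJ'$. Here $J'=[1/2,1]$ unless stated otherwise. Let $I_j^*$ be the middle half of $I_j$, and for real $t$ set
$$F_\omega(t)=\sum_j\omega_j\,\varphi\big((t-t_j)/n\big).$$
Smoothness is checked with the following scaling bound, for functions $g$ on $[0,T]$:
$$|g^{(k)}|\le An^{-k}\ \ (0\le k\le\lceil\iota\rceil)\quad\Longrightarrow\quad\|g(T\,\cdot)\|_\iota\le2A(T/n)^\iota . \tag{6.4}$$
Each construction has a fixed amplitude $\tau\in(0,1)$, chosen sufficiently small. Constants that multiply a displayed power of $\tau$ do not depend on $\tau$.

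### 6.2 Proof of Theorem 1

#### 6.2.1 Lower bounds for the intercept and for one lag

*Intercept.* Take $n\asymp T^{\iota_1/(\iota_1+1)}$, all $a_i=0$, and $\mu_t=\tau F_\omega(t)/n$. These parameters lie in $\Theta_p$ by (6.4). On a block, $\lambda^0=0$ and $H_j=\sum_{I_j}\lambda_t^1\in[\tau/4,\tau]$. Now (6.3) and Lemma 3 give the lower bound $1/n$.

*One lag.* Take $n\asymp T^{\iota_2/(\iota_2+1)}$, $\mu=1$ and $a_{1,t}=1-\{1+\tau F_\omega(t)\}/n$. These lie in $\Theta_1$ by (6.4). The recursions $m_t=1+a_{1,t}m_{t-1}$ and $\operatorname{Var}X_t=m_t+a_{1,t}^2\operatorname{Var}X_{t-1}$ give
$$m_t\le n,\qquad \operatorname{Var}X_t\le n^2,\qquad m_t\ge n/4\ \ \text{for } t\ge T/2 .$$
Both versions of $\lambda_t$ lie in $[X_{t-1}/2,\,1+X_{t-1}]$. They differ by at most $\tau X_{t-1}/n$, with equality on $I_j^*$. Consequently
$$KL(P_j^0,P_j^1)\le\sum_{I_j}\mathbb E\frac{(\lambda_t^0-\lambda_t^1)^2}{\lambda_t^1}\le2\tau^2,
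\qquad H_j\ge\frac{\tau^2W}{8n^2},\quad\text{where } W=\sum_{I_j^*}X_{t-1}.$$
We have $\mathbb EW\gtrsim n^2$ and $\mathbb EW^2\le2n^4$. The Paley–Zygmund inequality gives $P_j^0(W\ge c_1n^2)\ge c_1$, with $c_1$ free of $\tau$. By Pinsker's inequality, $P_j^0\wedge P_j^1$ gives this event mass at least $c_1-\tau$. Take $\tau\le c_1/2$ and apply Lemma 3.

#### 6.2.2 Lower bounds for two or more lags

We prove a local statement, which will also give Theorem 2. Call $\kappa^*\in\Theta_p$ *terminally periodic* if its Hölder norms are strictly less than $L$ and, for some $x_0<1$, we have $\mu^*=0$ and $a_2^*=1$ on $[x_0,1]$. The other lag coefficients then vanish on $[x_0,1]$. The constant parameter with $\mu=0$ and $a_2=1$ is an example.

**Lemma 4.** *Let $p\ge2$, and let $U$ be a supremum-norm neighborhood of a terminally periodic $\kappa^*$. There is $c=c(\kappa^*,U)>0$ such that, for all large $T$, every estimator satisfies $\mathbb P_\kappa(d_T^2>cv_T)\ge c$ for some terminally periodic $\kappa\in U$.*

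*Proof.* Choose disjoint nondegenerate closed intervals $J,J'\subset(x_0,1)$, with $J$ to the left of $J'$. Let $\mu$ be $\mu^*$ plus a fixed, sufficiently small, nonzero and nonnegative smooth function supported in $J$. The further perturbations below are supported in $(x_0,1)$, have Hölder norm $O(\tau)$, and tend uniformly to zero. All resulting parameters are therefore terminally periodic and lie in $U$. Put $t_0=\lceil x_0T\rceil$.

*Case $\iota_2\le1/2$.* Let $\eta=\tau T^{-1/2}$. At even $t\in TJ'$ set
$$a_{1,t}=\eta,\qquad a_{2,t}=1-\eta-\eta\,\omega_t .$$
Leave the other grid values unchanged and interpolate the perturbations linearly. Their Hölder norms are at most $2\eta T^{\iota_2}\le2\tau$. Put $\omega_t=0$ in the left half of $TJ'$. Let each even $t$ in the right half be a block of length one, so that $N\asymp T$.

At odd $t>t_0$ we have $m_t=\mu_t+m_{t-2}$. Hence $m_t\ge cT$ at all odd times to the right of $TJ$. At even $t\in TJ'$,
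$$m_t\ge\eta cT+(1-2\eta)m_{t-2},$$
so $m_t\ge cT/4$ after $\lceil1/\eta\rceil=o(T)$ such steps.

Fix a block $\{t\}$. By Lemma 2 and the Paley–Zygmund and Markov inequalities, the event
$$X_{t-2}\ge cT/8,\qquad X_{t-1}+X_{t-2}\le CT$$
has probability bounded below, for a large enough $C$. On this event $\lambda_t^0\asymp\lambda_t^1\asymp T$ and $\lambda_t^0-\lambda_t^1=\eta X_{t-2}\asymp\sqrt T$. Thus $H_j\asymp1$. The common mass of the two conditional laws of $X_t$ is at least half their squared affinity, that is, at least $e^{-H_j}/2$. Lemma 3 gives a lower bound of order one.

*Case $\iota_2>1/2$.* Take blocks of length $n\asymp1/v_T$, so that $n\ge\log T$, and let $\eta=\tau/(nT)$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(x_0,1)$ and equal to one on a neighborhood of $J'$. Set
$$a_1=a_1^*+\eta F_\omega(T\,\cdot),\qquad a_2=a_2^*-\eta\chi .$$
By (6.4), the first perturbation has norm at most $C\tau T^{\iota_2-1}n^{-1-\iota_2}\le C\tau$.

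We use the branching representation. An individual at time $s>t_0$ has a Poisson number of children with mean $a_{1,s+1}+a_{2,s+2}\le1$. Let $q_k$ be the probability that a critical Poisson tree reaches generation $k$. Then $q_{k+1}=1-e^{-q_k}\le2q_k/(2+q_k)$, which gives Kolmogorov's bound $q_k\le2/(k+2)$. Each generation advances time by at most two. Counting an individual as its own descendant, we obtain
$$\mathbb P(\text{an individual at time $s$ has a descendant at time }t)\le\frac4{t-s+4}. \tag{6.5}$$

The *founders* are the individuals at times $t_0-1$ and $t_0$, together with the immigrants after $t_0$. A descendant of a founder is *pure* if it is reached by lag-two steps only. The bound (6.5) also holds for the pure descendants of any founder. Fix $j$, work under $P_j^0$, and consider four events.

1. Let $A_1$ be the event that no founder has a pure descendant at time $t_j$. The expected number of founders is at most $3LT$, and all of them precede $t_j$ by at least $cT$. By (6.5) and Jensen's inequality, $\mathbb P(A_1)\ge(1-C/T)^{3LT}\ge c_1$.

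2. Let $Y_s\le X_s$ count the pure descendants at time $s$ of immigrants arriving after $t_0$. Let $W$ be the sum of $Y_{t-1}$ over even $t\in I_j^*$. Each term has mean at least $cT(1-\eta)^T\gtrsim T$, and $\mathbb EW^2\lesssim n^2T^2$ by Lemma 2. By Paley–Zygmund, after decreasing $c_1$, the event $A_2=\{W\ge c_1nT\}$ has probability at least $c_1$.

3. Let $A_3$ be the event that some individual born by a lag-one step at a time in $(t_0,t_j]$ has a descendant at $t_j$. The expected number of such births at each time is at most $\eta LT$. By (6.5), $\mathbb P(A_3)\le C\eta T\log T\le C\tau$.

4. The event $A_4=\{\eta\sum_{I_j}X_{t-1}>1\}$ has probability at most $L\tau$, by Markov's inequality.

The constant $c_1$ is free of $\tau$. The event $A_1$ involves only founders at even times, and $A_2$ involves only immigrants at odd times after $t_0$. The two events are therefore independent. For small $\tau$, the event $(A_1\cap A_2)\setminus(A_3\cup A_4)$ has probability at least $c_1^2/2$.

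On this event $X_{t_j}=0$. Since $\lambda_t^0=(1-\eta)X_{t-2}$ on $I_j$, we have $X_t=\lambda_t^0=0$ at every even $t\in I_j$. At even $t\in I_j^*$ we then have $\lambda_t^1=\eta X_{t-1}$. Hence
$$H_j\ge\eta W\ge c_1\tau,\qquad \sum_{I_j}(\lambda_t^1-\lambda_t^0)\le1 .$$
By (6.3), $(P_j^0\wedge P_j^1)(H_j\ge c_1\tau)\ge c_1^2/(2e)$. Lemma 3 gives the lower bound $1/n$. ∎

#### 6.2.3 The polynomial upper bounds

Approximate $\mu$ from a lower $\eta_1$-net with $\eta_1=T^{-\iota_1/(\iota_1+1)}$. By (6.2), this contributes $O(T\eta_1+\eta_1^{-1/\iota_1})=O(T\eta_1)$ to the bound in Lemma 1. It remains to treat the lag coefficients.

For $p=1$, take $\delta^-$ from a lower $\eta$-net and put $a'=1-\delta^-$. Then $a_1\le a'\le1$ and
$$(\sqrt{a'}-\sqrt{a_1})^2\le(a'-a_1)(1-a_1/a')\le\eta\delta .$$
By (6.1) and Lemma 2, the contribution is at most a constant times
$$\eta\sum_t\delta_tm_{t-1}+\eta^{-1/\iota_2}\lesssim T\eta+\eta^{-1/\iota_2}.$$
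Take $\eta=T^{-\iota_2/(\iota_2+1)}$.

For $p\ge2$, use the candidates $\mu_t^-+\sum_ia_{i,t}^-X_{t-i}$, with each $a_i^-$ in a lower $\eta$-net. If $\iota_2>1$, then (6.2) and $m_t\le LT$ bound the contribution by $C(T^2\eta+\eta^{-1/\iota_2})$. Take $\eta=T^{-2\iota_2/(\iota_2+1)}$. If $\iota_2\le1/2$, the bound $d_T^2\le2$ suffices.

**Remark 1.** Suppose that $\mu,a_i,\delta\ge\rho$ for a fixed $\rho>0$. Then $m_t\le L/\rho$. By (6.1) and (6.2), the lower nets give expected approximation error $O(T\eta_1^2+T\eta^2)$. Optimizing both radii in Lemma 1 gives risk $O(T^{-2\iota_1/(2\iota_1+1)}+T^{-2\iota_2/(2\iota_2+1)})$ for every fixed $p$.

#### 6.2.4 The logarithmic upper bound

Let $1/2<\iota_2\le1$. Fix $\alpha>0$ with $1/2+3\alpha<\iota_2$, and put
$$K=T^{1/2},\qquad R=T^\alpha,\qquad \eta=\frac1{KR^3}.$$
Then $\eta^{-1/\iota_2}=o(T/\log T)$ and $|a_{i,t+1}-a_{i,t}|\le L\eta$. We use the same candidates as above. By (6.2), replacing each $a_i$ by $a_i^-$ costs at most $p\sum_{t,i}\ell_{i,t}$ in $H$, where
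$$\ell_{i,t}=\min(a_{i,t},\eta)^2X_{t-i}^2/\lambda_t .$$
It therefore suffices to prove
$$\sum_{t,i}\mathbb E\,\ell_{i,t}\lesssim T/\log T. \tag{6.6}$$

Define the deterministic quantities $M_t=\max_{t-p\le s<t}m_s$ and $\pi_t=\min\{1,M_t/(KR^2)\}$. We first show that
$$\sum_t|\pi_{t+1}-\pi_t|+\sum_t\delta_t\pi_t\lesssim\frac T{KR^2}. \tag{6.7}$$
Since $M_1=0$ and $0\le M_{t+1}\le M_t+L$, the total variation of $M$ is at most $2LT$. This bounds the first sum.

For the second, let $\underline\delta_t=\min_{t\le s<t+p}\delta_s$ for $t\le T-p$. From $m_s\le L+(1-\delta_s)M_s$ we get $M_{t+p}\le pL+(1-\underline\delta_t)M_t$. Summing gives $\sum_t\underline\delta_tM_t\lesssim T$. Finally $\delta_t\le\underline\delta_t+C\eta$, and (6.7) follows.

The next lemma limits how much a large past count can contribute to a small intensity. Let $G(z)=z-1-\log z\ge0$.

**Lemma 5.** *For every $u\ge2$,*
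$$\sum_t\pi_t\sum_ia_{i,t}\,\mathbb E\,G\Big(\frac{u+X_{t-i}}{u+\lambda_t}\Big)\le4\sum_t\mathbb E\frac{\lambda_t}{(u+\lambda_t)^2}+\frac{CT\log T}{KR^2}.$$

*Proof.* Put $\psi(x)=\log(1+x/u)$, so that
$$G\Big(\frac{u+x}{u+\lambda_t}\Big)=\frac{x-\lambda_t}{u+\lambda_t}+\psi(\lambda_t)-\psi(x).$$
Average this identity with weight $a_{i,t}$ at $x=X_{t-i}$ and weight $\delta_t$ at $x=0$. The average of $x$ is $\lambda_t-\mu_t\le\lambda_t$, and therefore
$$\sum_ia_{i,t}\,G\Big(\frac{u+X_{t-i}}{u+\lambda_t}\Big)\le\psi(\lambda_t)-\sum_ia_{i,t}\psi(X_{t-i}).$$
If $X$ is Poisson($\lambda$), the identity $\mathbb EXf(X)=\lambda\mathbb Ef(X+1)$ gives
$$\psi(\lambda)-\mathbb E\psi(X)\le\mathbb E\frac{\lambda-X}{u+X}
=\lambda\int_0^1z^{u-1}(1-z)e^{-\lambda(1-z)}\,dz\le\frac{\lambda}{(u-1+\lambda)^2}\le\frac{4\lambda}{(u+\lambda)^2}.$$
Let $y_t=\mathbb E\psi(X_t)\in[0,\log(1+LT)]$, which vanishes for $t\le0$. It remains to bound $\sum_t\pi_t(y_t-\sum_ia_{i,t}y_{t-i})$. For $s\le T-p$, the coefficient of $y_s$ in this sum is
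$$\pi_s-\sum_i\pi_{s+i}a_{i,s+i}\le\pi_s\delta_s+\sum_i|\pi_{s+i}-\pi_s|+C\eta .$$
The last $p$ coefficients are at most one. Now apply (6.7). ∎

To prove (6.6), abbreviate $x=X_{t-i}$, $a=a_{i,t}$, $\lambda=\lambda_t$ and $\ell=\ell_{i,t}$. Since $ax\le\lambda$,
$$\ell\le\min\{\eta x,\ ax,\ \eta^2x^2/\lambda,\ \eta ax^2/\lambda\}.$$
Each of the following three cases contributes $O(T/R)$ to the sum in (6.6).

- If $\pi_t<1$, then $\mathbb E\ell\le\eta M_t\le1/R$.
- On $\{x>TR\}$, Lemma 2 bounds the expectation of $\ell$ by $CTe^{-R/8}$.
- On $\{x\le R\max(K,\lambda)\}$, we have $\ell\le\eta KR+\eta^2Rx$, whose mean is $O(R^{-2})$.

We may thus assume that $\pi_t=1$ and $R\max(K,\lambda)<x\le TR$. We will use $G(z)\ge z/4$ for $z\ge4$.

First suppose that $\lambda>K$. Take $u=K$. The ratio $z=(u+x)/(u+\lambda)$ is at least $x/(2\lambda)\ge4$, so
$$\ell\le\eta TR\cdot ax/\lambda\le8\eta TR\,a\,G(z).$$
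For this $u$, the right side in Lemma 5 is $O(T/K)$. The contribution to (6.6) is therefore $O(\eta T^2R/K)=O(T/R^2)$.

Finally suppose that $\lambda\le K$, and call the contribution of this case $\Sigma$. For *every* $u\in[K,KR/8]$ we have $z\ge x/(2u)\ge4$, and so $\ell\le ax\le8u\,a\,G(z)$. Lemma 5 gives
$$\Sigma\le32\sum_t\mathbb E\frac{u\lambda_t}{(u+\lambda_t)^2}+\frac{CT\log T}{R}.$$
This range contains at least $c\log T$ values of the form $u=2^kK$. For any $\lambda>0$, the sum over these values satisfies
$$\sum_u\frac{u\lambda}{(u+\lambda)^2}\le\sum_u\min\Big(\frac u\lambda,\frac\lambda u\Big)\le4 .$$
Averaging over them yields $\Sigma\lesssim T/\log T$. This proves (6.6) and completes the proof of Theorem 1. ∎

### 6.3 Proof of Theorem 2

Let $\Theta'\subset\Theta_p$ be the supremum-norm closure of the terminally periodic parameters. It is a complete metric space. By the continuity noted in Section 2.3, the sets
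$$\mathcal C_k=\{\kappa\in\Theta':\ \mathbb E_\kappa d_T^2\le k\gamma_Tv_T\ \text{ for all }T\ge2\}$$
are closed. If the theorem were false, they would cover $\Theta'$. By Baire's theorem, some $\mathcal C_k$ would then contain a nonempty relatively open set. By density, it would contain $U\cap\Theta'$ for a neighborhood $U$ of a terminally periodic parameter. Lemma 4 would give $c^2v_T\le k\gamma_Tv_T$ for all large $T$, a contradiction. ∎

### 6.4 Proof of Theorem 3

The second term in the rate equals $\min\{T^{-\beta/(\beta+3)},\,T^{-(2\beta-1)/(2\beta+3)}\}$. We use the recursion in the form
$$\lambda_t=\mu_t+(1-\delta_t)\lambda_{t-1}+a_te_{t-1}. \tag{6.8}$$

#### 6.4.1 Lower bounds

*Intercept.* Take $n\asymp T^{\iota_1/(\iota_1+2)}$, $a=0$, $b=1-1/n$ and
$$\mu_t=n^{-2}+\frac\tau n\{F_\omega(t)-bF_\omega(t-1)\}.$$
The expression in braces has $k$th derivative $O(n^{-1-k})$. For small $\tau$ we therefore have $\mu\ge0$, and (6.4) shows that the parameter lies in $\Theta_{1,1}$. The intensity is deterministic:
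$$\lambda_t=\{1-b^t+\tau F_\omega(t)\}/n\le2/n .$$
Hence $H_j\ge c\tau^2$ and $\sum_{I_j}(\lambda_t^1-\lambda_t^0)\le\tau$. Apply (6.3) and Lemma 3.

*Lag and feedback coefficients.* Take $n\asymp\max\{T^{\beta/(\beta+3)},T^{(2\beta-1)/(2\beta+3)}\}$, and put
$$\Lambda=\min(T,n^3),\qquad\theta=1-1/\Lambda,\qquad\eta=(\Lambda n^3)^{-1/2}.$$
Then $\Lambda/n\to\infty$ and $\eta\le\min\{1/\Lambda,(n/T)^\beta\}$. Define
$$\bar m(t)=\Lambda(1-\theta^t),\qquad m_\omega(t)=\bar m(t)+\tau\sqrt{\Lambda/n}\,F_\omega(t),$$
$$g_\omega(t)=\tau\sqrt{\Lambda/n}\;\frac{F_\omega(t)-\theta F_\omega(t-1)}{m_\omega(t-1)},$$
with $g_\omega(t)=0$ for $t\le T/2$. By construction, $m_\omega(t)=1+\{\theta+g_\omega(t)\}m_\omega(t-1)$.

For $t\ge T/2-1$ we have $m_\omega\asymp\Lambda$ and $m_\omega^{(k)}=O(\Lambda n^{-k})$. It follows that $|g_\omega^{(k)}|\le C\tau\eta n^{-k}$ for $k\le\lceil\beta\rceil$. For small $\tau$, this gives $|g_\omega|\le1/(2\Lambda)$ and, by (6.4), $\|g_\omega(T\,\cdot)\|_\beta\le1$.

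Start from the constants $(\mu,a,b)=(1,\,1/\Lambda,\,1-2/\Lambda)$. Add $g_\omega(T\,\cdot)$ to $a$ if $\iota_2=\beta$, and to $b$ otherwise. The resulting parameter lies in $\Theta_{1,1}$ and satisfies
$$\mathbb E\lambda_t=m_\omega(t),\qquad\delta\ge1/(2\Lambda),\qquad a\le2/\Lambda.$$
By (6.8), $\operatorname{Var}\lambda_t=(1-\delta_t)^2\operatorname{Var}\lambda_{t-1}+a_t^2m_\omega(t-1)$. Since $m_\omega\le2\bar m$ and $\bar m$ increases, $\operatorname{Var}\lambda_t\le16\bar m(t)/\Lambda$.

Let $Q$ be the law of independent Poisson variables with means $\bar m(t)$. Uniformly in $\omega$,
$$KL(\mathbb P_{\kappa_\omega},Q)\le\sum_t\frac{\mathbb E(\lambda_t-\bar m(t))^2}{\bar m(t)}\le C\tau^2N+\frac{16T}\Lambda,
\qquad \mathbb EH(\lambda,m_\omega)\le\frac{16T}\Lambda=o(N).$$
The Varshamov–Gilbert bound provides at least $2^{N/8}$ vectors $\omega$ with pairwise Hamming distances at least $N/8$. By (2.1), the corresponding sequences $m_\omega$ are separated in $d_T$ by at least $c\tau/\sqrt n$.

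For small $\tau$, Fano's inequality shows that any rule for identifying $\omega$ among these vectors errs with average probability at least $1/2$ (see Tsybakov, 2009, Chapter 2, for both tools). Apply this to the rule that picks the $m_\omega$ nearest to $\hat\lambda$. For some $\omega$, we get $d_T(\hat\lambda,m_\omega)\ge c\tau/(2\sqrt n)$ with probability at least $1/2$. Since $\mathbb Ed_T^2(\lambda,m_\omega)=o(1/n)$, the triangle inequality gives the lower bound $1/n$.

#### 6.4.2 Upper bound

Let $n=\lfloor\epsilon_T^{-2}\rfloor$, $\eta_1=n^{-2}$ and $\eta=\max\{n^{-3},(n^3T)^{-1/2}\}$. Then
$$\eta_1^{-1/\iota_1}+\eta^{-1/\beta}\lesssim T/n,\qquad\eta\le n^{-2},\qquad\min(\eta,\eta^2T)\le n^{-3}. \tag{6.9}$$
Take $\mu'=\mu^-$ from a lower $\eta_1$-net. Take $b'=b^-$ and $\delta^-$ from lower $\eta$-nets of $\beta$-Hölder balls, and put $a'=1-b'-\delta^-$. We keep only triples with $a'\ge0$, of which there are at most $e^{CT/n}$. The triple associated with the true parameter satisfies
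$$b'\le b,\qquad0\le a'-a\le2\eta,\qquad0\le r:=\delta-\delta^-\le\min(\delta,\eta).$$

To stop errors from accumulating, the candidates correct their state at regular times. Partition $\{1,\dots,T\}$ into $\lceil T/n\rceil$ blocks $I_j$ of length at most $n$. A candidate is indexed by a triple and by integers $k_j$. It starts at zero and follows $f_t=\mu'_t+a'_tX_{t-1}+b'_tf_{t-1}$ within each block. After block $j$, its state $f$ is replaced by $(\sqrt f+k_j/\sqrt n)_+^2$ before the recursion continues. Each candidate is predictable. The weights $\Delta_f=CT/n+\sum_j|k_j|$ satisfy $\sum_fe^{-\Delta_f}\le1$ for large $C$.

Given the path, choose the $k_j$ successively so that each corrected state is within $n^{-1/2}$ of the true intensity on the square-root scale. Within each block, let $\lambda^*$ follow the primed recursion, started from the true intensity just before the block. By (6.1) and $b'\le1$, we have $|\sqrt{f_t}-\sqrt{\lambda_t^*}|\le n^{-1/2}$.

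Put $V_j=\max_{t\in I_j}(\sqrt{\lambda_t^*}-\sqrt{\lambda_t})^2$. We may take $|k_j|\le2+\sqrt{nV_j}$, and so
$$H(f,\lambda)+\Delta_f\lesssim T/n+n\sum_jV_j .$$
By Lemma 1, it remains to show that $n\sum_j\mathbb EV_j\lesssim T/n$.

Within a block,
$$\lambda_t^*-\lambda_t=b_t'(\lambda_{t-1}^*-\lambda_{t-1})+(\mu_t'-\mu_t)+r_t\lambda_{t-1}+(a_t'-a_t)e_{t-1}. \tag{6.10}$$
Put $\xi_s=e_{s-1}^2/\lambda_{s-1}$ and $\zeta_s=2\delta_s\lambda_{s-1}+\xi_s$. Then $\mathbb E\xi_s\le1$, and $\sum_s\mathbb E\zeta_s\lesssim T$ by Lemma 2. From (6.8) and $|e_{s-1}|=\sqrt{\xi_s\lambda_{s-1}}\le(\xi_s+\lambda_{s-1})/2$ we get
$$\lambda_{s-1}\le2\lambda_s+\zeta_s,\qquad|e_{s-1}|\le\sqrt{2\xi_s\lambda_s}+\zeta_s .$$
Also $b'_{s+1}\cdots b'_t\,\lambda_s\le\lambda_t$, because $b'\le b$. Solving (6.10) therefore gives, for $t\in I_j$,
$$|\lambda_t^*-\lambda_t|\le n\eta_1+3\eta\sum_{s\in I_j}\zeta_s+\sqrt{\lambda_t}\sum_{s\in I_j}\big(2r_s\sqrt{\lambda_s}+3\eta\sqrt{\xi_s}\big).$$
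If $|x-y|\le A+B\sqrt y$, then $|\sqrt x-\sqrt y|\le\sqrt A+B$. Together with the Cauchy–Schwarz inequality, this yields
$$n\sum_j\mathbb EV_j\lesssim nT\eta_1+nT\eta+n^2\sum_sr_s^2m_s+n^2T\eta^2 .$$
By Lemma 2 and $m_s\le m_{s-1}+L$,
$$\sum_sr_s^2m_s\le\min\Big\{\eta\sum_s\delta_sm_s,\ LT^2\eta^2\Big\}\lesssim T\min(\eta,\eta^2T).$$
By (6.9), all four terms are $O(T/n)$. This completes the proof of Theorem 3. ∎

## References

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* 151. arXiv:0905.1486.

Barczy, M., Ispány, M. and Pap, G. (2010). Asymptotic behavior of CLS estimator of autoregressive parameter for nonprimitive unstable INAR(2) models. arXiv:1006.4641.

Barczy, M., Ispány, M. and Pap, G. (2012). Asymptotic behavior of CLS estimators for unstable INAR(2) models. arXiv:1202.1617.

Bardet, J.-M., Doukhan, P. and Wintenberger, O. (2020). Contrast estimation of general locally stationary processes using coupling. arXiv:2005.07397.

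Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71.

Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.* 55. arXiv:math/0609549.

Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. *J. Time Series Anal.* 27.

Fokianos, K., Rahbek, A. and Tjøstheim, D. (2009). Poisson autoregression. *J. Amer. Statist. Assoc.* 104.

Herrera-Marín, M. (2026). Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. arXiv:2609.38268.

Kristensen, D. and Lee, Y. J. (2019). Local polynomial estimation of time-varying parameters in nonlinear models. arXiv:1904.05209.

Lu, Y. and Ispány, M. (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.

Moulines, E., Priouret, P. and Roueff, F. (2005). On recursive estimation for time varying autoregressive processes. *Ann. Statist.* 33.

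Roy, A. and Karmakar, S. (2020). Time-varying auto-regressive models for count time-series. arXiv:2009.07634.

Sart, M. (2014). Estimation of the transition density of a Markov chain. *Ann. Inst. Henri Poincaré Probab. Stat.* 50. arXiv:1210.5165.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wei, C. Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. *Ann. Statist.* 18.
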